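\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Decay of samplet coefficients from Parseval's identity]
{Local decay of samplet coefficients from Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avesani, Giacchi and Multerer have shown that pointwise regularity of a
non-uniformly sampled signal forces its samplet coefficients to decay. We
simplify the proof by applying the samplet transform to a truncated polynomial
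remainder. Since the transform preserves length, the estimate follows in one
line, without expanding any samplet into point evaluations. The same line
bounds the Euclidean norm of all coefficients inside a cluster by the quantity
previously obtained for a single one. The argument covers clusters of every
size and gives an explicit constant, which is attained.
\end{abstract}

\maketitle

\section{Introduction}
The smoothness of a signal usually changes from place to place, and a
multiresolution basis records these changes in the size of its coefficients.
For wavelets, the relation between coefficient decay and regularity at a
single point is due to Jaffard, see \cite{J91}. For scattered data, the role
of wavelets can be taken by \emph{samplets}, the orthonormal systems of
discrete measures with vanishing moments introduced in \cite{HM21}.

Several decay estimates are available in the discrete setting. Haar-like bases
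on trees are treated in \cite{GNC10}, samplet coefficients of differentiable
functions in \cite[Lemma 3.10]{HM21}, and generalized samplets in Banach
spaces in \cite{BM24}, where the bound is expressed through approximability by
the annihilated functions. The pointwise result is the main theorem of
Avesani, Giacchi and Multerer \cite[Theorem 3.1]{AGM25}: if
$f\in C^\alpha(\bs x_0)$, then the samplet coefficients of a cluster $\tau$
containing $\bs x_0$ are bounded by a multiple of
$\diam(\tau)^\alpha\sqrt{\#\tau}$. It underlies their smoothness detector and
has since been used for adaptive subsampling, see \cite{AFMS26}. The shortest
proof we know of is the one given for graph signals in
\cite[Proposition 4.1]{EGMQ25}. Like the original, it expands one samplet into
point evaluations, subtracts a polynomial, and estimates the resulting weighted
sum by the Cauchy--Schwarz inequality and the normalization of the weights.

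In this note, we modify the signal and leave the samplets unexpanded.
Subtracting a polynomial and deleting the data outside $\tau$ changes none of
the coefficients inside $\tau$. What remains is a short vector, and an
orthogonal transform keeps it short. This proves the theorem and bounds all
coefficients inside $\tau$ at once. Clusters that exceed the neighborhood in
the definition of $C^\alpha(\bs x_0)$, which the proof in \cite{AGM25} leaves
out, are covered by taking the polynomial to be zero.

Both ingredients are classical. Subtracting a polynomial is the usual way to
exploit vanishing moments, cf.\ \cite{J91,HM21,AGM25}. Truncation followed by
Parseval's identity is the standard device for local square sums of wavelet
coefficients of functions of bounded mean oscillation, see
\cite[Chapter 5]{M92}, and wavelet criteria of this kind for pointwise
regularity are given in \cite{J04}. Our contribution is the observation that,
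for samplets, this device is the entire proof.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:decay}
contains the theorem and its proof. Section~\ref{sec:detect}, which the proof
does not need, discusses sharpness and the connection to smoothness detection.
Section~\ref{sec:concl} compares the argument with the earlier ones.

We write $A\lesssim B$ if $A\leq cB$ with a constant $c$ that is independent
of the data sites, the cluster and the level. We use the convention $0^0=1$.

\section{Preliminaries and notation}\label{sec:prelim}
We recall the three objects that enter the theorem: the smoothness classes, the
samplets and the associated transform.

\subsection{Pointwise smoothness classes}
Let $\Omega\subset\R^d$ be a region, let $B_r(\bs x_0)$ be the closed Euclidean
ball of radius $r$ around $\bs x_0\in\Omega$, and let $\Pq$ be the space of
polynomials of total degree at most $q$. For $\alpha\geq0$, a function
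$f\colon\Omega\to\R$ belongs to $C^\alpha(\bs x_0)$ if there are
$P\in\mathcal P_{\lfloor\alpha\rfloor}$, $C\geq0$ and $R>0$ with
\begin{equation}\label{eq:holder}
|f(\bs x)-P(\bs x-\bs x_0)|\leq C\|\bs x-\bs x_0\|_2^\alpha
\quad\text{for all }\bs x\in\Omega\cap B_R(\bs x_0).
\end{equation}

\subsection{Construction of samplets}\label{sec:construction}
Fix a set $X=\{\bs x_1,\ldots,\bs x_N\}\subset\Omega$ of $N$ data sites. A
linear combination $u$ of the Dirac measures $\delta_{\bs x_i}$ acts on any
function $f$ defined on $X$, and we denote the result by $(u,f)_\Omega$. We
also put $\|f\|_X:=\max_{\bs x\in X}|f(\bs x)|$.

\begin{definition}
A \emph{cluster tree} is a tree of nonempty subsets of $X$, called
\emph{clusters}, with root $X$, in which the children of every non-leaf cluster
partition it. The \emph{level} of a cluster is its distance from the root.

A \emph{$2^d$-tree} arises from repeated dyadic subdivision of a cuboid
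$D_X\supset X$. A cluster $\tau$ on level $j$ then lies in a closed
\emph{cell} $D_\tau$ of diameter $2^{-j}\diam(D_X)$. For $\Omega=[0,1]^d$, we
take $D_X\subset\Omega$. The tree is \emph{balanced} if, for fixed
$c_1,c_2>0$, all clusters on level $j$ satisfy
\begin{equation}\label{eq:balanced}
c_1N2^{-jd}\leq\#\tau\leq c_2N2^{-jd}.
\end{equation}
\end{definition}

Samplets are built on any cluster tree from the leaves upwards, see
\cite[Section 3.2]{HM21}. At a cluster $\tau$, let $\bs\Phi$ be the row vector
of its Dirac measures if $\tau$ is a leaf, and of the scaling distributions of
its children otherwise. Let $n$ be the length of $\bs\Phi$, let $m:=\dim\Pq$,
and let $\bs M\in\R^{m\times n}$ contain the values of $\bs\Phi$ on the
monomials in $\Pq$. Factor $\bs M^\top=\bs Q\bs U$ with $\bs Q$ orthogonal and
$\bs U$ upper triangular. The first $\min\{m,n\}$ entries of $\bs\Phi\bs Q$
are the \emph{scaling distributions} of $\tau$, and the others are its
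\emph{samplets}. All of them are supported in $\tau$. We denote the samplets
on level $j$ by $\sigma_{j,k}$. The columns of $\bs M\bs Q=\bs U^\top$ beyond
the $m$-th are zero, which means that
\begin{equation}\label{eq:moments}
(\sigma_{j,k},p)_\Omega=0\quad\text{for all }p\in\Pq.
\end{equation}

\subsection{The samplet transform}
The \emph{samplet transform} $\bs T\in\R^{N\times N}$ maps the data vector
$\bs f^\Delta:=[f(\bs x_i)]_{i=1}^N$ to the list of values that the samplets
and the scaling distributions of the root take on $f$. Each step of the
construction is an orthogonal change of basis. Hence $\bs T$ is orthogonal,
that is, it satisfies Parseval's identity
\begin{equation}\label{eq:parseval}
\|\bs T\bs v\|_2=\|\bs v\|_2\quad\text{for all }\bs v\in\R^N.
\end{equation}

\section{Local decay of samplet coefficients}\label{sec:decay}
In this section, we estimate the \emph{energy} of $f$ inside a cluster $\tau$,
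\[
e(\tau):=\sum_{\supp\sigma_{j,k}\subset\tau}|(\sigma_{j,k},f)_\Omega|^2.
\]
The sum includes the samplets of $\tau$ and those of all its descendants.
Inequalities \eqref{eq:diam} and \eqref{eq:dyadic} below are the two assertions
of \cite[Theorem 3.1]{AGM25}, with explicit constants.

\begin{theorem}\label{thm:main}
Let $\bs x_0\in\Omega$ and $\alpha\geq0$, let $f\in C^\alpha(\bs x_0)$ satisfy
\eqref{eq:holder}, and let $q\geq\lfloor\alpha\rfloor$. Put
$K:=\max\{C,R^{-\alpha}\|f\|_X\}$. Then, for every $r\geq0$ and every cluster
$\tau\subset B_r(\bs x_0)$,
\begin{equation}\label{eq:energy}
\sqrt{e(\tau)}\leq Kr^\alpha\sqrt{\#\tau}.
\end{equation}
In particular, if $\tau$ contains $\bs x_0$, every samplet $\sigma_{j,k}$ of
$\tau$ satisfies
\begin{equation}\label{eq:diam}
|(\sigma_{j,k},f)_\Omega|\leq K\diam(\tau)^\alpha\sqrt{\#\tau}.
\end{equation}
For a balanced $2^d$-tree in $\Omega=[0,1]^d$ and $\bs x_0\in D_\tau$, every
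samplet $\sigma_{j,k}$ of $\tau$ satisfies
\begin{equation}\label{eq:dyadic}
|(\sigma_{j,k},f)_\Omega|\leq K\sqrt{c_2Nd^\alpha}\,2^{-j(\alpha+d/2)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $p:=P(\cdot-\bs x_0)$ if $r\leq R$ and $p:=0$ otherwise. Then
$|f-p|\leq Kr^\alpha$ on $\tau$, by \eqref{eq:holder} and by
$\|f\|_X\leq KR^\alpha$, respectively. By \eqref{eq:moments}, a samplet
supported in $\tau$ takes the same value on $f$ as on
$g:=(f-p)\mathbf 1_\tau$. So $e(\tau)$ is part of the sum of squares
$\|\bs T\bs g^\Delta\|_2^2$, and \eqref{eq:parseval} gives
\begin{equation}\label{eq:line}
e(\tau)\leq\|\bs T\bs g^\Delta\|_2^2=\|\bs g^\Delta\|_2^2
\leq K^2r^{2\alpha}\,\#\tau.
\end{equation}
For \eqref{eq:diam}, choose $r=\diam(\tau)$. For \eqref{eq:dyadic}, choose
$r=\sqrt d\,2^{-j}$ and use \eqref{eq:balanced}.
\end{proof}

For $r\leq R$, which is the case proved in \cite{AGM25}, the same lines hold
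with $C$ in place of $K$. In general, $K$ is bounded independently of $X$ as
soon as $f$ is bounded. We shall see in Section~\ref{sec:detect} that a
dependence on the size of $f$ is unavoidable for large clusters.

The next two remarks show that the theorem also covers the wider readings that
the conventions of \cite{AGM25} allow.

\begin{remark}
In \cite{AGM25}, the symbol $\sigma_{0,k}$ may also denote a scaling
distribution $\varphi$ of the root, for which \eqref{eq:moments} need not hold.
Here \eqref{eq:parseval} alone gives
$|(\varphi,f)_\Omega|\leq\|\bs f^\Delta\|_2\leq\|f\|_X\sqrt N$. This is a bound
of the form \eqref{eq:dyadic} with $j=0$ and, for $N\geq2$, of the form
\eqref{eq:diam} with constant $\|f\|_X\diam(X)^{-\alpha}$.
\end{remark}

\begin{remark}
The point $\bs x_0$ need not be a data site in \eqref{eq:diam}; only the choice
of $r$ is affected. If $\bs x_0$ lies in the convex hull of $\tau$, then
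$r=\diam(\tau)$ remains admissible. If it lies in the smallest axis-parallel
box around $\tau$, take $r=\sqrt d\,\diam(\tau)$.

If we only know that $\bs x_0\in D_\tau$, take $r=\diam(D_\tau)$. Then
$r\lesssim\diam(\tau)$ in the setting of \cite{AGM25}, where the $2^d$-tree is
balanced, $\diam(D_X)\lesssim1$, and $X$ is quasi-uniform. The latter means
that balls of radius $\lesssim s$ around the data sites cover $\Omega$, where
$s$ is the smallest distance between two sites. Indeed, comparing volumes
gives $1\lesssim Ns^d$. A cluster that carries a samplet has at least two
points by \eqref{eq:moments}, so $s\leq\diam(\tau)$. The open balls of radius
$s/2$ around its points are disjoint and lie in one ball of radius
$\frac32\diam(\tau)$. Therefore,
\[
r^d\lesssim2^{-jd}\lesssim\#\tau/N\lesssim s^d\,\#\tau\leq3^d\diam(\tau)^d,
\]
and \eqref{eq:diam} holds up to a constant factor.
\end{remark}

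\section{Consequences for local smoothness detection}\label{sec:detect}
The algorithm in \cite[Section 4]{AGM25} fits a slope to the Euclidean norms of
blocks of coefficients along a branch, and the adaptive methods in
\cite{AFMS26,EGMQ25} work with the energies of entire subtrees. Both quantities
are controlled directly by \eqref{eq:energy}, with no factor counting the
samplets or the levels involved. Moreover, the first inequality in
\eqref{eq:line} becomes an equality for the best choice of $p$.

\begin{proposition}
If no nonzero element of $\Pq$ vanishes on the cluster $\tau$, then
\[
e(\tau)=\min_{p\in\Pq}\sum_{\bs x\in\tau}|f(\bs x)-p(\bs x)|^2.
\]
\end{proposition}

\begin{proof}
Identify measures and functions on $\tau$ with vectors in $\R^{\#\tau}$. The
orthogonal complement $W$ of $\Pq|_\tau$ has dimension $\#\tau-m$. On the
subtree with root $\tau$, the construction in Section~\ref{sec:construction}
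turns $\#\tau$ Dirac measures into at most $m$ scaling distributions of $\tau$
and hence at least $\#\tau-m$ samplets. The samplets supported in $\tau$ are
orthonormal and lie in $W$, so they form a basis of $W$. Thus both sides equal
the squared length of the orthogonal projection of $f|_\tau$ onto $W$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:energy} is attained. Let $\Omega=[-1,1]$,
$\tau=X=\{-1,1\}$, $q=0$ and $0\leq\alpha<1$. Up to sign, the only samplet is
$(\delta_1-\delta_{-1})/\sqrt2$. For $f(x)=x$ and $x_0=0$, we may take $P=0$
and $C=R=r=1$. Then $K=1$, and both sides of \eqref{eq:energy} equal $\sqrt2$.

The same sites show that $\|f\|_X$ cannot be dropped from $K$. For every $t>0$,
the function $f(x)=t\max\{x,0\}$ satisfies \eqref{eq:holder} at $x_0=-1$ with
$P=0$, $C=0$ and $R=1$, whereas its samplet coefficient has modulus $t/\sqrt2$.
\end{remark}

\section{Conclusion}\label{sec:concl}
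We have derived the pointwise decay of samplet coefficients from their
vanishing moments, their supports and the orthogonality of the transform, each
used once. The expansion of a samplet into Dirac measures and the
Cauchy--Schwarz estimate of the weighted sum, which appear in both \cite{AGM25}
and \cite{EGMQ25}, are no longer needed. Neither are the triangle inequality
used in \cite{AGM25} and the $\ell^1$-bound for the weights used in
\cite{HM21}. Those proofs are already short, so the saving is necessarily
modest, and for a single samplet, dropping terms from Parseval's identity
yields the same bound as the Cauchy--Schwarz inequality. The gain is that the
one line \eqref{eq:line} replaces the computation with the weights and proves
more: it controls all coefficients inside a cluster simultaneously, for
clusters of every size.

\end{document}
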